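# THE PROXIMALLY REGULARIZED STEEPEST DESCENT METHOD UNDER CHANGES OF VARIABLES: THE SHARP HÖLDER EXPONENT 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** – Steepest descent with quadratically regularized line searches is known to converge for $C^1$ pseudo-convex objectives which attain their minimum. We study objectives $g\circ\Phi$, where $g$ is such a function and $\Phi$ is a diffeomorphism of $\mathbb R^n$ unknown to the method. If the derivative of $\Phi$ is locally Hölder continuous with exponent $1/2$, the whole sequence converges to a minimizer unless its norm tends to infinity. The latter possibility is excluded, without bounded level sets, under conditions at infinity which hold for instance when $\Phi$ is affine outside a bounded set. The exponent is optimal: for each smaller one we construct a bounded nonconvergent sequence in $\mathbb R^4$, with $g$ convex and $\Phi$ equal to the identity outside a bounded set.

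## 1. INTRODUCTION

The iterates of the steepest descent method with exact line searches need not converge, even for a smooth convex function with bounded level sets [4]. Iusem and Svaiter [9] proved that a quadratic term in the line searches prevents this. If $f$ is $C^1$, pseudo-convex and attains its minimum, and the weights of the quadratic terms lie between two positive constants, then the sequence converges to a minimizer.

Burachik et al. [5] obtained a similar result for inexact searches, and Kiwiel and Murty [11] treated quasi-convex objectives, for which the limit is a stationary point. Riemannian versions appear in [14] and [12]; the latter needs quasi-convexity only near a cluster point. In all these results the objective is quasi-convex in the same geometry in which the steps are computed. Another line of work [1, 2] dispenses with convexity, but requires a Łojasiewicz-type inequality, which smooth convex functions may fail to satisfy [4].

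Quasi-convexity is easily destroyed by a change of variables. For example, let $\Phi$ rotate each $x\in\mathbb R^2$ through the angle $\log(1+\|x\|^2)$, and let $g(y)=y_2^2$. Every stationary point of $f=g\circ\Phi$ is a minimizer, but the minimizers form an unbounded spiral. So $f$ is not quasi-convex and none of its nonempty level sets is bounded. Compositions with convex $g$ have been studied under the name of hidden convexity [8], where the estimates concern function values.

We determine here how smooth a change of variables must be in order to preserve convergence of the iterates. Let $f=g\circ\Phi$ be bounded below, with $g$ quasi-convex and $C^1$, and let the method operate in the original variables. If, near some cluster point, $D\Phi$ is invertible and $1/2$-Hölder, then the whole sequence converges (Theorem 1). If $g$ attains its minimum and suitable conditions hold at infinity, no cluster point has to be assumed (Theorem 2). This contains the theorem of [9] and covers the spiral example. In $\mathbb R^4$ both results fail for every exponent below $1/2$, even with $g$ convex (Theorem 3).

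The quasi-Fejér argument of [9] does not suffice for this purpose. The change of variables produces errors of first order in the step lengths, while the regularization gives only summability of their squares. We show that these errors largely cancel. The proof combines the geometry of self-contracted curves [13, 6, 7], applied to algorithms for convex problems in [3], with a summation argument in the spirit of Young's integral [15].

## 2. THE REGULARIZED METHOD UNDER A CHANGE OF VARIABLES

Let $f:\mathbb R^n\to\mathbb R$ be $C^1$ and bounded below. From any $x^0$, the method of [9] computes

$$\alpha_k\in\operatorname*{argmin}_{\alpha\ge0}\{f(x^k-\alpha\nabla f(x^k))+\alpha^2\lambda_k\|\nabla f(x^k)\|^2\},\tag{1}$$

$$x^{k+1}=x^k-\alpha_k\nabla f(x^k).\tag{2}$$

We allow unbounded parameters, and require only that

$$\lambda_k\ge\lambda>0,\qquad \sum_k 1/\lambda_k=\infty.\tag{3}$$

If some $\nabla f(x^k)$ vanishes, the sequence is constant from then on and our convergence theorems are trivial, so we exclude this case. Write $f_k=f(x^k)$, $s_k=x^{k+1}-x^k$, $t_k=\|s_k\|$ and $d_k=-\nabla f(x^k)/\|\nabla f(x^k)\|$. Closed balls are denoted by $B(x,r)$.

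The first proposition needs no convexity. Its first two items are from [9].

**PROPOSITION 1:**

(i) *The sequence is well defined, $t_k>0$, and*

$$f_{k+1}+\lambda t_k^2\le f_k,\tag{4}$$

$$2\lambda_kt_k=-\langle\nabla f(x^{k+1}),d_k\rangle.\tag{5}$$

(ii) *$\{f_k\}$ decreases strictly to a finite limit, and $\sum t_k^2<\infty$.*

(iii) *Every cluster point of $\{x^k\}$ is stationary.*

*Proof:* (i) The function $t\mapsto f(x^k+td_k)+\lambda_kt^2$ tends to infinity with $t$ and has negative derivative at $0$. Hence it has minimizers on $[0,\infty)$, all of them positive. Comparison with $t=0$ gives (4), and differentiation gives (5).

(ii) This follows from (4).

(iii) Suppose that $\bar x$ is a nonstationary cluster point. There are $c,r>0$ such that $\langle\nabla f(y),d_k\rangle\le-c$ whenever $x^k,y\in B(\bar x,2r)$. Since $t_k\to0$, we get $f_k-f_{k+1}\ge ct_k$ for all large $k$ with $x^k\in B(\bar x,r)$.

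Take a large $p$ with $x^p\in B(\bar x,r/2)$ and $f_p-\lim f_k\le cr/2$. By induction all later iterates lie in $B(\bar x,r)$, and $\sum_{k\ge p}t_k\le r/2$. By (5), $1/\lambda_k\le2t_k/c$ for $k\ge p$, which contradicts (3). ∎

The next two propositions are purely geometric. The first is a variant, with error terms, of the length bound for $\lambda$-curves in [7, Theorem 3.5]. The use of Carathéodory's theorem and of a finite net of directions comes from [6, 7].

**PROPOSITION 2:** *There are an integer $A\ge1$ and a number $0<\gamma\le1/(500A)$, depending only on $n$, with the following property. Let $N\ge1$, let $y_0,\dots,y_N\in\mathbb R^n$ have diameter $D$, put $\rho_a=\|y_{a+1}-y_a\|$, and let $h_0,\dots,h_{N-1}\ge0$. If*

$$\|y_{a+1}-y_c\|\le\|y_a-y_c\|+\gamma\rho_a+h_a\qquad(0\le a<c\le N),\tag{6}$$

$$h_{a+1}\le\gamma(\rho_a+\rho_{a+1})+h_a/2\qquad(0\le a\le N-2),\tag{7}$$

*then*

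$$\sum_{a<N}\rho_a\le A(D+h_0),\qquad \sum_{a<N}(\gamma\rho_a+h_a)\le3h_0+D/100.\tag{8}$$

*Proof:* Put $\eta=(2n+2)^{-1/2}$ and $\delta=\eta^2/9\le1/36$. Fix an $\eta/2$-net of the unit sphere, with $P$ elements. Take an integer $A\ge\max\{12P/\eta,4/\delta\}$ and let $\gamma=\delta/(15A)$.

Let $L_{ab}=\sum_{a\le j<b}\rho_j$, and let $D_{ab}$ be the diameter of $\{y_a,\dots,y_b\}$. Summing (7), we obtain

$$\sum_{a\le j<b}h_j\le2h_a+4\gamma L_{ab}.\tag{9}$$

Thus the second inequality in (8) follows from the first. We prove the first by induction on $N$, the case $N=1$ being clear.

Call $a<N$ *good* if $h_a<\delta\rho_a$, and fix a good $a$. For $b>a$, the induction hypothesis for $y_a,\dots,y_{b-1}$ (not needed if $b=a+1$) gives

$$L_{ab}\le A(D_{ab}+h_a)+D_{ab}\le3AD_{ab}.$$

By (6) and (9), for $a<b\le c$,

$$\|y_b-y_c\|\le\|y_a-y_c\|+2h_a+5\gamma L_{ab}\le\|y_a-y_c\|+3\delta D_{ab}.\tag{10}$$

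In particular, each of $y_a,\dots,y_b$ is within $\|y_a-y_b\|+3\delta D_{ab}$ of $y_b$. It follows that

$$0<\rho_a\le D_{ab}\le3\|y_b-y_a\|.\tag{11}$$

Let $e_b=(y_b-y_a)/\|y_b-y_a\|$. For $a<b\le c$ we have

$$\|y_c-y_b\|\ge\langle y_c-y_b,e_c\rangle=\|y_c-y_a\|-\|y_b-y_a\|\langle e_b,e_c\rangle,$$

so (10) and (11) give $\langle e_b,e_c\rangle\ge-9\delta=-\eta^2$.

Let $\xi$ be the point of least norm in the convex hull of the $e_b$. It is a convex combination of at most $n+1$ of them, whence $\|\xi\|^2\ge1/(n+1)-\eta^2=\eta^2$. Also $\langle\xi,e_b\rangle\ge\|\xi\|^2$ for all $b>a$. Choose $v_a$ in the net within $\eta/2$ of $\xi/\|\xi\|$. Then $\langle v_a,e_b\rangle\ge\eta/2$, and by (11),

$$\langle v_a,y_b-y_a\rangle\ge\eta\rho_a/6\qquad(b>a).$$

Add these inequalities over the good indices which share the same net vector, taking as $b$ the next such index, or $N$ for the last one. The left sides telescope to at most $D$. Hence the good indices contribute at most $6PD/\eta$ to $L_{0N}$.

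By (9), the other indices contribute at most $(2h_0+4\gamma L_{0N})/\delta\le2h_0/\delta+L_{0N}/2$. Therefore $L_{0N}\le12PD/\eta+4h_0/\delta\le A(D+h_0)$. ∎

For an interval of indices $[i,j]$, let $D(i,j)$ be the diameter of $\{x^i,\dots,x^j\}$, and put

$$T(i,j)=\sum_{i\le k<j}t_k,\qquad V(i,j)=\sum_{i\le k<j}t_k^{3/2},\qquad E(i,j)=\sum_{i\le k<j}t_k^2.$$

**DEFINITION 1:** The points $x^p,\dots,x^q$ are *almost self-contracted* if, for $p\le i\le j\le l\le q$,

$$\|x^j-x^l\|\le\|x^i-x^l\|+\tfrac\gamma4D(i,j)+2E(i,j)^{1/2}.\tag{12}$$

Along such points, the work done by a Hölder vector field can be estimated without using the length $T$.

**PROPOSITION 3:** *There is $C_n\ge1$, depending only on $n$, with the following property. If $x^p,\dots,x^q$ are almost self-contracted and the vector field $F$ satisfies $\|F(x)-F(x')\|\le M\|x-x'\|^{1/2}$ on these points, then*

$$\Big|\sum_{p\le k<q}\langle F(x^k)-F(x^p),s_k\rangle\Big|\le C_nM\big(D(p,q)^{3/2}+V(p,q)\big).$$

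*Proof:* Assume $p<q$. Let $L=16A^2$, $Q=2AL$ and $r_m=L^{-m}D(p,q)$. We construct families $\mathcal I_m$ of disjoint intervals $[i,j]$ with $D(i,j)\le r_m$, starting from $\mathcal I_0=\{[p,q]\}$.

Given $[i,j]\in\mathcal I_m$, put $k_0=i$, and let $k_{a+1}$ be the first $k\in(k_a,j]$ with $\|x^k-x^{k_a}\|>r_{m+1}/2$. The process ends with some $k_N$. The *children* of $[i,j]$ are the intervals $[k_a,k_{a+1}-1]$, $a<N$, together with $[k_N,j]$. The children of all members of $\mathcal I_m$ form $\mathcal I_{m+1}$.

We claim that

$$E(k_a,k_{a+Q})>(\gamma r_{m+1}/8)^2\qquad\text{whenever } a+Q\le N.$$

Suppose not, and consider $y_b=x^{k_b}$ for $a\le b\le a+Q$. Their consecutive distances satisfy $\rho_b>r_{m+1}/2$ and $D(k_b,k_{b+1})\le2\rho_b$. So (12) gives (6) with all $h_b=0$. Proposition 2 then yields $Qr_{m+1}/2<Ar_m$, contrary to the choice of $Q$.

By the claim, the number of children satisfies

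$$N+1\le Q\big(1+64\gamma^{-2}r_{m+1}^{-2}E(i,j)\big).$$

All steps inside $[i,j]$ have length at most $r_m$. Put $S_m=r_m^{3/2}|\mathcal I_m|$. Since $QL^{-3/2}=1/2$,

$$S_{m+1}\le\tfrac12S_m+64Q\gamma^{-2}r_{m+1}^{-1/2}\sum_{p\le k<q,\ t_k\le r_m}t_k^2.$$

For $t>0$ we have $\sum_{m:\,r_m\ge t}r_{m+1}^{-1/2}\le2L^{1/2}t^{-1/2}$. Summation over $m$ therefore gives

$$\sum_mS_m\le2D(p,q)^{3/2}+256\,Q\gamma^{-2}L^{1/2}V(p,q).\tag{13}$$

Now let $\Gamma[i,j]=\sum_{i\le k<j}\langle F(x^k)-F(x^i),s_k\rangle$. For $[i,j]\in\mathcal I_m$, the difference between $\Gamma[i,j]$ and the sum of $\Gamma[i',j']$ over its children is

$$\sum_{[i',j']}\langle F(x^{i'})-F(x^i),x^{j'}-x^{i'}\rangle+\sum_{a=1}^N\langle F(x^{k_a-1})-F(x^i),s_{k_a-1}\rangle.$$

There are fewer than $2(N+1)$ terms, each of modulus at most $Mr_m^{3/2}$. For large $m$, all members of $\mathcal I_m$ are singletons, on which $\Gamma$ vanishes. Hence

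$$|\Gamma[p,q]|\le2M\sum_mr_m^{3/2}|\mathcal I_{m+1}|\le2ML^{3/2}\sum_mS_m,$$

and (13) completes the proof. ∎

We turn to the change of variables. A $C^1$ function $g$ on an open convex set is *quasi-convex* if its level sets $\{g\le c\}$ are convex. In that case

$$g(y')\le g(y)\ \Longrightarrow\ \langle\nabla g(y),y'-y\rangle\le0.\tag{14}$$

Pseudo-convex functions are quasi-convex, and their stationary points are minimizers.

Fix $\theta=\gamma^2/(192C_n)$. In Propositions 4 and 5 we are given $z\in\mathbb R^n$, $R>0$ and $H\ge0$, and we put $\Omega=B(z,3R)$. We assume that $f=g\circ\Phi$ near $\Omega$, where $\Phi$ is $C^1$ with invertible derivative $J$, and $g$ is $C^1$ and quasi-convex on an open convex set containing $\Phi(\Omega)$. We also assume that

$$\|J(x)^{-1}(J(x')-J(x''))\|\le\min\{\theta,H\|x'-x''\|^{1/2}\}\qquad(x,x',x''\in\Omega),\tag{15}$$

$$H^2\|\nabla f(x)\|\le\theta^3\lambda\qquad(x\in\Omega,\ f(x)\le f_0).\tag{16}$$

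Put $\kappa=H^2/(\theta^3\lambda)$. An interval $[i,j]$ is called *short* if $x^i,\dots,x^j\in B(z,R)$ and $H^2T(i,j)\le2\theta^2$.

**PROPOSITION 4:** *If $[i,j]$ is short, $w\in B(z,R)$ and $f(w)\le f_j$, then*

$$\Big(\|x^j-w\|^2+\kappa T(i,j)(f_j-f(w))\Big)^{1/2}\le\|x^i-w\|+\tfrac\gamma4D(i,j)+2E(i,j)^{1/2}.\tag{17}$$

*Proof:* We use induction on $j-i$, the case $j=i$ being trivial. Write $D,T,V,E$ for the quantities attached to $[i,j]$, and let $r=\|x^i-w\|$.

The points $x^i,\dots,x^j$ are almost self-contracted. Indeed, (12) is trivial when its last two indices coincide, and otherwise it follows from (17) on a smaller interval, with $w=x^l$.

Integrating (15) along a segment gives

$$\|J(x)^{-1}(\Phi(x')-\Phi(x''))-(x'-x'')\|\le\theta\|x'-x''\|\tag{18}$$

on $\Omega$. When $x=x'$, the left side is also at most $H\|x'-x''\|^{3/2}$. Define

$$F(x)=J(x)^{-1}(\Phi(w)-\Phi(x))-(w-x).$$

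We first examine a single step $k\in[i,j)$, by inscribing a ball in a level set as is customary for quasi-convex subgradient methods (cf. [10]). Let $a$ be the distance from $w$ to $\{f\ge f_k\}$. Then $0<a\le\|w-x^k\|\le2R$, so $B(w,a)\subset\Omega\cap\{f\le f_k\}$. This ball contains a point where $f=f_k$. By (16) and the mean value theorem,

$$\kappa(f_k-f(w))\le a.$$

Let $w'=w-ad_k$. Since $f(w')\le f_k$ and $\nabla f(x^k)=J(x^k)^t\nabla g(\Phi(x^k))$, (14) gives

$$\langle d_k,J(x^k)^{-1}(\Phi(w')-\Phi(x^k))\rangle\ge0.$$

By (18), $\langle d_k,J(x^k)^{-1}(\Phi(w)-\Phi(w'))\rangle\ge a/2$. Adding the last two inequalities, we get

$$\langle d_k,w-x^k+F(x^k)\rangle\ge a/2\ge\kappa(f_j-f(w))/2.$$

Insert this in the identity $\|x^{k+1}-w\|^2=\|x^k-w\|^2-2t_k\langle d_k,w-x^k\rangle+t_k^2$ and sum over $k$. If $X$ denotes the left side of (17), then

$$X^2\le r^2+E+2\sum_{i\le k<j}\langle F(x^k),s_k\rangle.\tag{19}$$

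It remains to bound the last sum. By (18), $\|F(x^i)\|\le\theta r$. Moreover,

$$\begin{aligned}F(x)-F(x')={}&J(x)^{-1}(J(x')-J(x))\,J(x')^{-1}(\Phi(w)-\Phi(x))\\&+J(x')^{-1}(\Phi(x')-\Phi(x))-(x'-x).\end{aligned}$$

So, for $x,x'$ among $x^i,\dots,x^j$,

$$\|F(x)-F(x')\|\le H\|x-x'\|^{1/2}\big(2\|w-x\|+\|x-x'\|\big)\le3H(r+D)\|x-x'\|^{1/2}.$$

Put $W=D+E^{1/2}$. We have $D\le T$, and $V\le(TE)^{1/2}$ by the Cauchy–Schwarz inequality. As the interval is short, $H(D^{3/2}+V)\le\sqrt2\,\theta W$. Proposition 3 now gives

$$\sum_{i\le k<j}\langle F(x^k),s_k\rangle\le\theta rD+3\sqrt2\,C_n\theta(r+D)W\le6C_n\theta(r+W)W.$$

By (19) and the choice of $\theta$,

$$X^2\le r^2+E+(\gamma/4)^2(r+W)W\le\big(r+\gamma W/4+E^{1/2}\big)^2,$$

which implies (17). ∎

The next estimate takes the place of quasi-Fejér convergence.

**PROPOSITION 5:** *Suppose in addition that $f(z)\le f_k$ for all $k$. For an index $p$, let*

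$$\Delta=\|x^p-z\|+\big((f_p-f(z))/\lambda\big)^{1/2}.$$

*If $21\Delta\le R$, then $\|x^k-z\|\le20\Delta$ for all $k\ge p$.*

*Proof:* For a short interval $[i,j]$, put $\rho=\|x^j-x^i\|$ and $e=((f_i-f_j)/\lambda)^{1/2}$. By (4), $E(i,j)\le e^2$. Applying (17) to the intervals $[i,k]$, $k\le j$, with $w=x^j$, we find $D(i,j)\le2\rho+\gamma D(i,j)/2+4e$. Hence $D(i,j)\le4\rho+8e$, and (17) gives

$$\Big(\|x^j-w\|^2+\kappa T(i,j)(f_j-f(w))\Big)^{1/2}\le\|x^i-w\|+\gamma\rho+3e.\tag{20}$$

Assume inductively that $x^p,\dots,x^m\in B(z,20\Delta)$. By (4), $t_m\le\Delta$, so $x^{m+1}\in B(z,R)$. By (5) and (16), $H^2t_k\le\theta^2$ for $p\le k\le m$.

Put $k_0=p$, and let $k_{a+1}$ be the first $k\in(k_a,m+1]$ with $H^2T(k_a,k)\ge\theta^2$. The process ends with some $k_N$. All the intervals $[k_a,k_{a+1}]$ are short, and so is $[k_N,m+1]$. Define

$$y_a=x^{k_a},\qquad\rho_a=\|y_{a+1}-y_a\|,\qquad h_a=3\big((f(y_a)-f(y_{a+1}))/\lambda\big)^{1/2}.$$

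Inequality (20) with $w=y_c$ gives (6). Since $\kappa T(k_a,k_{a+1})\ge1/(\theta\lambda)$, inequality (20) with $w=y_{a+2}$ gives

$$h_{a+1}\le3\sqrt\theta\,\big((1+\gamma)\rho_a+\rho_{a+1}+h_a\big).$$

This implies (7), because $6\sqrt\theta\le\gamma$.

Let $M=\max_a\|y_a-z\|$. If $N\ge1$, we add the inequalities (20) with $w=z$ and use (8) and $h_0\le3\Delta$, obtaining

$$M\le\Delta+3h_0+2M/100\le10\Delta+M/50.$$

So $M\le11\Delta$, which also holds if $N=0$. Finally, let $Y=\|x^{m+1}-z\|$. Inequality (20) on $[k_N,m+1]$ gives $Y\le M+\gamma(M+Y)+3\Delta$, whence $Y\le20\Delta$. ∎

We can now prove the convergence results. The first one is local.

**THEOREM 1:** *Let $f$ be $C^1$ and bounded below, and let $\{x^k\}$ be generated by (1)–(3). Suppose that near some cluster point $\bar x$ we have $f=g\circ\Phi$, where $g$ is $C^1$ and quasi-convex on an open ball around $\Phi(\bar x)$, and $\Phi$ has an invertible, $1/2$-Hölder continuous derivative. Then $\{x^k\}$ converges to $\bar x$, and $\nabla f(\bar x)=0$.*

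*Proof:* By Proposition 1, $\nabla f(\bar x)=0$ and $f(\bar x)=\lim f_k$. Take $z=\bar x$. The Hölder bound in (15) holds near $\bar x$ with some $H$. Choose $R$ so small that $\Omega$ lies in this neighborhood, $H(6R)^{1/2}\le\theta$, and (16) holds. The last requirement can be met because $\nabla f$ is continuous and vanishes at $\bar x$.

Along a subsequence of indices $p$, the number $\Delta$ of Proposition 5 tends to zero. That proposition then gives $x^k\to\bar x$. ∎

**THEOREM 2:** *Let $f=g\circ\Phi$, where $g:\mathbb R^n\to\mathbb R$ is $C^1$, quasi-convex and attains its minimum, and $\Phi$ is a diffeomorphism of $\mathbb R^n$ whose derivative $J$ is locally $1/2$-Hölder continuous. Let $\{x^k\}$ be generated by (1)–(3). Assume one of the following:*

(i) *$\|x^k\|$ does not tend to infinity.*

(ii) *$\Phi$ is affine outside a bounded set.*

(iii) *$J$ and $J^{-1}$ are bounded; for some constant $C$,*

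$$\|J(x)-J(x')\|\le Cr^{-1/2}\|x-x'\|^{1/2}\qquad\text{whenever }\|x\|,\|x'\|\ge r\ge1;$$

*and $\|\nabla f(x)\|=o(\|x\|)$ as $\|x\|\to\infty$ within $\{f\le f_0\}$.*

*Then $\{x^k\}$ converges to a stationary point of $f$. If $g$ is pseudo-convex, the limit is a minimizer of $f$.*

*Proof:* Under (i) there is a cluster point, and Theorem 1 applies. The image of the limit under $\Phi$ is stationary for $g$, which gives the last assertion. It remains to show that each of (ii) and (iii) implies (i). In both cases $\Phi$ and $\Phi^{-1}$ are Lipschitz.

Suppose that $\|x^k\|\to\infty$. Let $y^k=\Phi(x^k)$, and let $y^*$ minimize $g$. Along a subsequence of indices $p$, $y^p/\|y^p\|$ tends to a unit vector $e$. Each set $\{g\le f_j\}$ is closed and convex, and contains $y^*$ and all $y^k$ with $k\ge j$. Hence it contains the halfline $y^*+\mathbb R_+e$. Along the subsequence, the points

$$z_p=\Phi^{-1}(y^*+\|y^p\|e)$$

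therefore satisfy $f(z_p)\le f_j$ for all $j$, and $\|z_p-x^p\|=o(\|x^p\|)$.

Take $z=z_p$ and $R=c\|x^p\|$, with a fixed $c\in(0,1/12]$. For large $p$, the ball $\Omega$ lies in the region $\|x^p\|/2\le\|x\|\le2\|x^p\|$. In case (ii), conditions (15) and (16) then hold with $H=0$. In case (iii), the Hölder bound in (15) holds with $H=C'\|x^p\|^{-1/2}$, where $C'$ is independent of $p$ and $c$. So (15) holds if $C'(6c)^{1/2}\le\theta$, and (16) holds for large $p$.

Since $f_p-f(z_p)\le f_0-\min f$, we have $\Delta=o(\|x^p\|)$. Thus Proposition 5 applies for some $p$ and shows that $\{x^k\}$ is bounded, a contradiction. ∎

The theorem of [9] is contained in case (ii), with $\Phi$ the identity. The spiral example of Section 1 falls under (iii): there $J$ and $J^{-1}$ are bounded, $\|D^2\Phi(x)\|=O(1/\|x\|)$, and $\nabla f$ is bounded on level sets.

## 3. OPTIMALITY OF THE EXPONENT

Fix $\nu\in(0,1/2)$. We construct a change of variables with $\nu$-Hölder derivative for which convergence fails. In two coordinates the iterates will run around a shrinking square, and in two others they will spiral towards a circle. Square orbits occur in [4], and spirals are classical in nonconvex counterexamples (see [1]). Here the change of variables makes the first motion drive the second.

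Choose $\varepsilon\in(0,1/10]$ such that $\beta=2/3+\varepsilon$ satisfies

$$(1+\nu)(\beta+\varepsilon)\le1.\tag{21}$$

Identify $\mathbb R^4$ with $\mathbb C^2$, with points $x=(u,z)$ and the real inner product. In this section $i$ is the imaginary unit. For large real $s$, define

$$a(s)=s^{-\beta},\quad b(s)=a(s)+a(s+2),\quad r(s)=1+s^{-\varepsilon},\quad\omega(s)=\log(1+1/s),$$

$$z(s)=r(s)e^{i\log s},\qquad w(s)=z(s+1)-z(s),$$

$$\mu(s)=\frac{r(s)r(s+1)\sin\omega(s)}{b(s)},\qquad\sigma(s)=\frac{s^\varepsilon\mu(s)}{\varepsilon}+\frac{r(s)-r(s+1)\cos\omega(s)}{b(s)},$$

$$c(s+1)=\frac{2b(s+1)\big(b(s)^2+|w(s)|^2\big)}{\langle w(s),w(s+1)\rangle}.$$

Say that a function has *order* $m$ if, for large $s$, it equals $s^mP(s^{-\varepsilon},s^{-1},s^{2\beta-2})$ with $P$ analytic near $0$ and $P(0)>0$. Its $j$-th derivative is then $O(s^{m-j})$, and it eventually decreases to zero if $m<0$.

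The function $se^{-i\log s}w(s)$ is analytic in $(s^{-\varepsilon},s^{-1})$, with value $i$ at the origin. Hence $|w(s)|^2$ and $\langle w(s),w(s+1)\rangle$ have order $-2$. Consequently $\mu$, $\sigma$ and $c$ have the negative orders $\beta-1$, $\beta-1+\varepsilon$ and $2-3\beta$, respectively.

We denote values at an integer $k$ by subscripts, and put $e_k=z_k/|z_k|$. The intended iterates are

$$x^k=(a_ki^k+a_{k+1}i^{k+1},\,z_k),\qquad\text{so that}\qquad s_k=x^{k+1}-x^k=(-b_ki^k,\,w_k).\tag{22}$$

Their set of cluster points is the circle $\{u=0,\ |z|=1\}$.

For $|z|>1$, let $S(z)=(|z|-1)^{-1/\varepsilon}$ and $\varphi(z)=\sin(\arg z-\log S(z))$. For $j=1,2$, the $j$-th derivatives of $\varphi$ and of $\log S$ are $O(S^{j\varepsilon})$ where $S\ge1$. We have

$$S(z_k)=k,\qquad\varphi(z_k)=0,\qquad\nabla\varphi(z_k)=e_k(k^\varepsilon/\varepsilon+i/r_k).$$

The definitions of $\mu$ and $\sigma$ therefore give

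$$\sigma_ke_k-\mu_k\nabla\varphi(z_k)=-w_k/b_k.\tag{23}$$

Take a smooth $\xi:\mathbb R\to[0,1]$ equal to $1$ on $[-20,20]$ and to $0$ outside $[-40,40]$. For a large constant $K$, put

$$\Psi(u,z)=-\frac{\mu(S)}{a(S)}\,\varphi(z)\;\xi\Big(\frac{|u|^2+\varphi(z)^2}{a(S)^2}\Big)\big(1-\xi(S/K)\big)$$

where $|z|>1$ and $S=S(z)\ge20K$, and put $\Psi=0$ elsewhere. Define

$$\Phi(u,z)=\big((1+\Psi(u,z))u,\ z\big).$$

Note that $\Phi(x^k)=x^k$.

**PROPOSITION 6:** *For large $K$, we have $|\Psi|\le1$, and $\Phi$ is a diffeomorphism of $\mathbb R^4$ with $\nu$-Hölder derivative, equal to the identity outside a bounded set.*

*Proof:* Where $\Psi\ne0$, we have $|z|\le2$ and $|u|,|\varphi|\le7a(S)$. So $\Psi$ has bounded support and $|\Psi|\le7\mu(S)\le1$.

The map $u\Psi$ is the product of $\mu(S)a(S)(1-\xi(S/K))$ and a fixed smooth, compactly supported function of $(u/a(S),\varphi/a(S))$. Since $\mu a$ has order $-1$, the chain rule gives

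$$\|D^j(u\Psi)\|=O(S^{-1+j(\beta+\varepsilon)})\qquad(j=0,1,2),$$

uniformly in $K$.

Using a smooth dyadic partition of unity in $S$, write $u\Psi$ as a sum of smooth pieces supported in $2^{m-1}\le S\le2^{m+1}$. The $m$-th piece satisfies the same bounds with $2^m$ in place of $S$. As $\beta+\varepsilon<1$, the series converges in the $C^1$ norm, and $\|D\Phi-I\|\le1/2$ for large $K$. Hence $\Phi$ is a diffeomorphism.

Interpolating between the bounds for $j=1$ and $j=2$, we see that the derivative of the $m$-th piece has $\nu$-Hölder constant $O(2^{m(-1+(1+\nu)(\beta+\varepsilon))})$. This is $O(1)$ by (21). Each point lies in at most three supports, so $D\Phi$ is $\nu$-Hölder. ∎

**PROPOSITION 7:** *There is a convex $C^1$ function $g:\mathbb R^4\to\mathbb R$, with bounded level sets, such that*

$$\nabla g(x^k)=c_k(i^k,\sigma_ke_k)\qquad\text{for all large }k.\tag{24}$$

*Proof:* For large $k$, $r_k$ decreases to $1$ and $\sigma_k$ decreases to $0$. By linear interpolation, there is a continuous nondecreasing function on $[0,\infty)$ which vanishes exactly on $[0,1]$ and takes the value $\sigma_k$ at $r_k$ for all large $k$. Let $U(z)$ be its integral from $0$ to $|z|$. Then $U$ is convex, coercive and $C^1$, and

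$$\nabla U(z_k)=\sigma_ke_k,\qquad U(z_k)\le\sigma_kk^{-\varepsilon}=O(k^{-1/5}).$$

Let $|u|_\infty=\max\{|\operatorname{Re}u|,|\operatorname{Im}u|\}$. Take a smooth even probability density $\psi$ supported in the unit disc, and put

$$N(u,\rho)=\int|u+\rho v|_\infty\,\psi(v)\,dv,\qquad G(u,z)=N\big(u,(|u|^2+U(z))^{10}\big)+U(z).$$

The function $N$ is jointly convex and even in $\rho$, so it is nondecreasing in $\rho\ge0$. It is smooth for $\rho>0$. Hence $G$ is convex and $G\ge|u|_\infty+U(z)$. Moreover, $G$ vanishes exactly on $\{u=0,\ |z|\le1\}$ and is $C^1$ off this set.

At $x^k$ the second argument of $N$ is $O(k^{-2})$, which is $o(a_k-a_{k+1})$. So, for large $k$,

$$G(u,z)=\langle i^k,u\rangle+U(z)\qquad\text{near }x^k.$$

In particular, $G(x^k)=a_k+U(z_k)$ decreases strictly to zero.

Since $c_k$ also decreases to zero, a second interpolation gives a convex, strictly increasing $C^1$ function $\chi$ on $[0,\infty)$ with $\chi'(0)=0$ and $\chi'(G(x^k))=c_k$ for all large $k$. Then $g=\chi\circ G$ is convex and coercive, and satisfies (24). It is $C^1$ also on the zero set of $G$, because $G$ is locally Lipschitz and $\chi'(0)=0$. ∎

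**THEOREM 3:** *For every $\nu\in(0,1/2)$ there exist a convex $C^1$ function $g$ on $\mathbb R^4$ with bounded level sets, and a diffeomorphism $\Phi$ of $\mathbb R^4$ with $\nu$-Hölder derivative, equal to the identity outside a bounded set, with the following property. For $f=g\circ\Phi$, $\lambda_k\equiv1$ and a suitable initial point, every line search (1) has a unique solution, and the generated sequence has a whole circle of cluster points.*

*Proof:* Take $\Phi$ and $g$ from Propositions 6 and 7. It suffices to show that, for all large $k$, the method leads from the point $x^k$ of (22) to $x^{k+1}$. We can then start it at a sufficiently late $x^k$.

For large $k$, $\Psi(x^k)=0$ and $\nabla\Psi(x^k)=(0,-\mu_k\nabla\varphi(z_k)/a_k)$. By (22)–(24),

$$\nabla f(x^k)=c_k\big(i^k,\ \sigma_ke_k-\mu_k\nabla\varphi(z_k)\big)=-(c_k/b_k)\,s_k.$$

Thus the search is made along $x(\tau)=x^k+\tau s_k$, $\tau\ge0$, and its minimand is $f(x(\tau))+\tau^2t_k^2$. By the definition of $c$,

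$$\langle\nabla f(x^{k+1}),s_k\rangle=-(c_{k+1}/b_{k+1})\langle w_{k+1},w_k\rangle=-2t_k^2.\tag{25}$$

Put $\zeta(\tau)=a_{k+1}\Psi(x(\tau))$, so that $\zeta(1)=0$. Along the halfline, $\langle i^{k+1},u\rangle=a_{k+1}$. The gradient inequality for $g$ at $x^{k+1}$ therefore gives

$$f(x(\tau))\ge f_{k+1}+c_{k+1}\big[\zeta(\tau)+(\tau-1)\sigma_{k+1}\langle e_{k+1},w_k\rangle\big].$$

By the chain rule, the derivative of the right side at $\tau=1$ is the number in (25). Hence

$$f(x(\tau))+\tau^2t_k^2\ge f_{k+1}+t_k^2+(\tau-1)^2t_k^2-c_{k+1}\big|\zeta(\tau)-\zeta'(1)(\tau-1)\big|.\tag{26}$$

We claim that, uniformly in $\tau\ge0$,

$$\big|\zeta(\tau)-\zeta'(1)(\tau-1)\big|\le o(k^{\beta-2})\,(\tau-1)^2.\tag{27}$$

For $0\le\tau\le\sqrt k$, the point $z_k+\tau w_k$ is within $O(k^{-1/2})$ of $z_k$, so that $S=k(1+o(1))$ there. On this interval, the function $\phi(\tau)=\varphi(z_k+\tau w_k)$ vanishes at $0$ and $1$ and satisfies $\phi''=O(k^{2\varepsilon-2})$. We distinguish three ranges.

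* For $0\le\tau\le2$, we have $|u|^2\le10a_k^2$, and $\phi,\phi',\phi''$ are $O(k^{2\varepsilon-2})$. So both cutoff factors in $\Psi$ equal $1$. Thus $\zeta$ is the product of $\phi$ and $-a_{k+1}\mu(S)/a(S)$. The latter factor and its first two derivatives in $\tau$ are $O(k^{\beta-1})$. Hence $\zeta'$ and $\zeta''$ are $O(k^{\beta+2\varepsilon-3})$, and Taylor's formula applies.

* For $2\le\tau\le\sqrt k$, we have $|\zeta(\tau)|\le O(k^{\beta-1})|\phi(\tau)|\le O(k^{\beta+2\varepsilon-3})(\tau-1)^2$.

* For $\tau\ge\sqrt k$, we have $|\zeta(\tau)|\le a_{k+1}\le O(k^{-\beta-1})(\tau-1)^2$.

In the last two ranges, also $|\zeta'(1)(\tau-1)|\le O(k^{\beta+2\varepsilon-3})(\tau-1)^2$. Both exponents $\beta+2\varepsilon-3$ and $-\beta-1$ are smaller than $\beta-2$, so (27) holds.

Now $t_k^2/c_{k+1}$ has order $\beta-2$. By (26) and (27), for large $k$,

$$f(x(\tau))+\tau^2t_k^2\ge f_{k+1}+t_k^2+\tfrac12(\tau-1)^2t_k^2\qquad(\tau\ge0).$$

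Therefore $\tau=1$ is the unique solution of the line search. ∎

## 4. FINAL REMARKS

The exponent $1/2$ comes from the quadratic regularization. On an interval of length $T$, the errors due to the change of variables are governed by $\sum t_k^{3/2}\le(T\sum t_k^2)^{1/2}$, and $\sum t_k^2$ is controlled by the decrease of $f$. The critical exponent itself is admissible, with an arbitrary Hölder constant, because the smallness condition (16) holds automatically near a stationary point.

The divergence condition in (3) is necessary. For $f(x)=\|x\|^2$ the method gives $x^{k+1}=\lambda_kx^k/(1+\lambda_k)$, and the limit is nonzero when $x^0\ne0$ and $\sum1/\lambda_k<\infty$.

We obtain no rate of convergence, and we do not claim that the conditions at infinity in Theorem 2 are the weakest possible. The counterexample uses four variables, and we do not know whether an exponent below $1/2$ suffices in two or three.
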